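\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfj}{\bm{j}}
\newcommand{\bfk}{\bm{k}}
\newcommand{\bfK}{\bm{K}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}

\begin{document}

\begin{center}
{\Large {\bf On a coupling proof of the convergence theorem for $F$-norms}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf MSC2020 subject classification:} 60E10, 60B10, 62H05. \\

\begin{abstract}
\noindent
Falk and Stupfler attached a norm on $\R^{d+1}$, the $F$-norm, to every random vector in $\R^d$ with nonnegative, nonzero and integrable components. They proved that it determines the distribution, and that $F$-norms converge pointwise to an $F$-norm exactly when the corresponding distributions converge in the Wasserstein metric of order one. We give a short and self-contained proof of both statements, in every dimension.
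\vskip1ex
\noindent
The proof rounds the vector down on a grid of random mesh. The probabilities of the rounded vector are finite differences of the $F$-norm, and matching them yields an explicit coupling. No result on weak convergence or optimal transport is used.
\end{abstract}

\section{Introduction}

A $D$-norm is an average of weighted sup-norms, the weights being the components of a nonnegative random vector (rv) with unit means. Such norms describe the dependence structure of max-stable distributions; see \citet{falk2019}, and \citet{mol2008} for their counterpart in convex geometry. Different distributions of the weights can produce the same $D$-norm, but the ambiguity disappears once one of the weights is held fixed at 1 \citep{falk2015,falkst2017}. This is the starting point of the theory of {\it $F$-norms} of \citet{falkst2018}, which rests on two statements about distribution functions (dfs) with nonnegative, nonzero and integrable margins. Their Theorem~2.2 says that such a df is determined by its $F$-norm. Their Theorem~3.1 says that, within this class, pointwise convergence of $F$-norms amounts to convergence in the Wasserstein metric. The second statement contains the first, as the case of a constant sequence.

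The substantial half of each statement is obtained there from a result on max-characteristic functions, namely Lemma~1.1 and Theorem~2.1 of \citet{falkst2017}. The proof of the latter writes expected maxima as tail integrals and derives convergence of the means. It then shows by contradiction that the dfs converge at those continuity points of the limit which have positive coordinates, and treats continuity points on the boundary of the orthant by a second argument. This gives weak convergence. The conclusion is finally drawn from the theorem that weak convergence and convergence of first absolute moments together imply Wasserstein convergence \citep[Theorem~6.9]{villani2009}. We know of no other proof in the literature. The purpose of this note is to go straight from the norms to a coupling, so that both arguments about continuity points and the appeal to that theorem drop out. The only limit theorem for integrals that we need is dominated convergence for a series.

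In Section~\ref{sec:char} we express a difference quotient of the $F$-norm of $\bfX$ as an orthant probability of $\bfX/V$, where $V$ is an independent uniform variable, and read off the characterization theorem. This identity is a probabilistic form of equation~(2) in \citet{falkst2017}, and dividing by a uniform variable is familiar from the construction of generalized Pareto vectors (see their Example~2.3). At this stage we merely shorten their argument, by dispensing with tail integrals and differentiation.

The main simplification is in Section~\ref{sec:lim}, where we keep the variable $V$ and use it as the mesh of a grid. Convergence of the $F$-norms then gives convergence of the probability of {\it every} cell, with no exceptional points, and the convergence theorem follows by matching cells. The tools have precedents. Randomly shifted grids were used to approximate transport distances by \citet{indtha2003}, and couplings built on partitions appear, for instance, in \citet{derschsch2013}. We match cells by the classical maximal coupling \citep[see][]{lin1992}, and we control the cost, without any truncation, by the device behind the lemma of \citet{sch1947}. What we add is the observation that a random {\it dilation} of the grid makes the cell probabilities finite linear combinations of values of the $F$-norm, together with the proof that results from it.

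Section~\ref{sec:cons} is not needed for the two theorems. It recovers the version for max-characteristic functions, and shows that for distributions on the unit cube the same coupling gives an explicit inequality.

\section{$F$-norms and the distributions they characterize}
\label{sec:char}

Fix $d\geq 1$. We consider rvs $\bfX=(X_1,\ldots,X_d)$, and their dfs $F$, under the condition
\begin{itemize}
\item[$(\mathcal{H}_0)$] $X_i\geq 0$ almost surely (a.s.) and $E(X_i)<\infty$, for $1\leq i\leq d$.
\end{itemize}
The $F$-norm is the function
\[
\norm{(x_0,x_1,\ldots,x_d)}_F := E\bigl(\max(|x_0|,|x_1|X_1,\ldots,|x_d|X_d)\bigr)
\]
on $\R^{d+1}$. \citet{falkst2018} also require $E(X_i)>0$ for all $i$, which makes this seminorm a norm. Our proofs do not use that requirement, and we keep the name $F$-norm under $(\mathcal{H}_0)$. Operations on vectors act on each component, $\bfx<\bm{y}$ means that $x_i<y_i$ for all $i$, and $\bfone=(1,\ldots,1)$.

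Both theorems come from the following identity.

\begin{lemma}
\label{lem:id}
Let $\bfX$ satisfy $(\mathcal{H}_0)$ and have df $F$. Let $0<a<b$, and let $V$ be uniform on $(a,b)$ and independent of $\bfX$. Then, for every $\bfx>\bfzero$ in $\R^d$,
\[
P(\bfX<V\bfx)=\frac{\norm{(b,\bfone/\bfx)}_F-\norm{(a,\bfone/\bfx)}_F}{b-a}.
\]
\end{lemma}

\begin{proof}
For every real $s$ we have $P(s<V)=[\max(b,s)-\max(a,s)]/(b-a)$. Substitute $s=\max_i (X_i/x_i)$, which is independent of $V$, and take expectations.
\end{proof}

Shrinking the interval $(a,b)$ recovers the df.

\begin{theorem}[{\citealp[Theorem~2.2]{falkst2018}}]
\label{theo:char}
Two dfs $F$ and $G$ on $\R^d$ satisfying $(\mathcal{H}_0)$ coincide if and only if $\norm{\cdot}_F=\norm{\cdot}_G$.
\end{theorem}

\begin{proof}
Only sufficiency needs a proof. Let $\bfX$ and $\bfY$ have dfs $F$ and $G$. For $\bfx>\bfzero$, Lemma~\ref{lem:id} with $a=1$ gives
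\[
F(\bfx)\leq P(\bfX<V\bfx)=P(\bfY<V\bfx)\leq G(b\bfx).
\]
Letting $b\downarrow 1$ and using symmetry, we get $F=G$ on $(0,\infty)^d$. Right-continuity extends this to $[0,\infty)^d$, outside of which both dfs vanish.
\end{proof}

\section{Limiting behavior of $F$-norms through a coupling}
\label{sec:lim}

The Wasserstein distance $d_W(F,G)$ is the infimum of $E\norm{\bfX-\bfY}_1$ over all couplings of $F$ and $G$, that is, all pairs $(\bfX,\bfY)$ in which $\bfX$ has df $F$ and $\bfY$ has df $G$. Writing $\bfe_1,\ldots,\bfe_d$ for the unit vectors of $\R^d$, we put
\begin{equation}
\label{eq:mean}
m(F):=E\norm{\bfX}_1=\sum_{i=1}^d \norm{(0,\bfe_i)}_F.
\end{equation}

\begin{theorem}[{\citealp[Theorem~3.1]{falkst2018}}]
\label{theo:conv}
Let $F,F_1,F_2,\ldots$ be dfs on $\R^d$ satisfying $(\mathcal{H}_0)$. Then $\norm{\cdot}_{F_n}\to\norm{\cdot}_F$ pointwise if and only if $d_W(F_n,F)\to 0$.
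\end{theorem}

\begin{proof}
Sufficiency is seen as in the original proof. For $\bfx\in\R^{d+1}$, the maximum defining $\norm{\bfx}_F$ is a Lipschitz function of $\bfX$ for $\norm{\cdot}_1$, with constant $\norm{\bfx}_{\infty}$. Hence
\begin{equation}
\label{eq:lip}
\bigl|\norm{\bfx}_{F_n}-\norm{\bfx}_F\bigr|\leq \norm{\bfx}_{\infty}\, d_W(F_n,F).
\end{equation}
Assume now that $\norm{\cdot}_{F_n}\to\norm{\cdot}_F$ pointwise, and fix $0<a<b$.

\medskip
\noindent
{\it Rounding.} Let $\bfX$ and $\bfX^{(n)}$ have dfs $F$ and $F_n$, and let $V$ be uniform on $(a,b)$ and independent of them. Put
\[
\bfK:=\lfloor \bfX/V\rfloor, \qquad \bfK^{(n)}:=\lfloor \bfX^{(n)}/V\rfloor,
\]
and let $p$ and $p_n$ be the probability mass functions of these rvs on $\N_0^d$. Then a.s.
\begin{equation}
\label{eq:round}
a\bfK\leq\bfX\leq b(\bfK+\bfone) \quad\mbox{and}\quad a\bfK^{(n)}\leq \bfX^{(n)}.
\end{equation}
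For $\bfk\in\N_0^d$, the event $\{\bfK\leq\bfk\}$ equals $\{\bfX<V(\bfk+\bfone)\}$, and likewise for $\bfK^{(n)}$. Lemma~\ref{lem:id} thus gives $\sum_{\bfj\leq\bfk}p_n(\bfj)\to\sum_{\bfj\leq\bfk}p(\bfj)$. By induction on $\norm{\bfk}_1$, we obtain $p_n(\bfk)\to p(\bfk)$ for every $\bfk$.

\medskip
\noindent
{\it Coupling.} Let $r_n:=\min(p_n,p)$ and $\rho_n:=1-\sum_{\bfk}r_n(\bfk)$. We choose a new joint distribution for $(\bfK^{(n)},\bfK)$, with the same margins $p_n$ and $p$: put mass $r_n(\bfk)$ at each $(\bfk,\bfk)$ and, if $\rho_n>0$, add the measure $(p_n-r_n)\otimes(p-r_n)/\rho_n$. When this pair takes the value $(\bfj,\bfk)$, draw $\bfX^{(n)}$ and $\bfX$ from their original conditional distributions given $\bfK^{(n)}=\bfj$ and given $\bfK=\bfk$, respectively.

Each of the pairs $(\bfX^{(n)},\bfK^{(n)})$ and $(\bfX,\bfK)$ keeps its distribution, so we have a coupling of $F_n$ and $F$ for which \eqref{eq:round} still holds. In particular $\min(\bfX^{(n)},\bfX)\geq a\bfk$ a.s.\ on the event $\{\bfK^{(n)}=\bfK=\bfk\}$, whose probability is $r_n(\bfk)$. Applying $|u-v|=u+v-2\min(u,v)$ to each component, we find
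\begin{equation}
\label{eq:key}
d_W(F_n,F)\leq m(F_n)+m(F)-2a\sum_{\bfk}\norm{\bfk}_1\, r_n(\bfk).
\end{equation}

\medskip
\noindent
{\it Passing to the limit.} By \eqref{eq:mean}, $m(F_n)\to m(F)$. Since $p\geq r_n\to p$, the series in \eqref{eq:key} tends to $E\norm{\bfK}_1<\infty$ by dominated convergence. Moreover $E\norm{\bfK}_1\geq m(F)/b-d$ by \eqref{eq:round}. Therefore
\[
\limsup_{n\to\infty} d_W(F_n,F)\leq 2\left(1-\frac{a}{b}\right)m(F)+2ad.
\]
Let $b\downarrow a$, and then $a\downarrow 0$.
\end{proof}

The role of the random mesh is visible already for the constants $X^{(n)}=1-1/n$ and $X=1$. On the fixed grid of mesh 1 they are rounded to 0 and 1, so the cell probabilities do not converge to those of the limit. Averaging over $V$ removes this discontinuity, which is why atoms, and mass on the boundary of the orthant, need no separate treatment.

\section{Two consequences}
\label{sec:cons}

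The max-characteristic function of $F$ is $\varphi_F(\bfx):=\norm{(1,\bfx)}_F$, for $\bfx\in[0,\infty)^d$. The result from which Theorem~\ref{theo:conv} was originally deduced now follows from it.

\begin{cor}[{\citealp[Theorem~2.1]{falkst2017}}]
Let $F,F_1,F_2,\ldots$ be dfs on $\R^d$ satisfying $(\mathcal{H}_0)$. Then $\varphi_{F_n}\to\varphi_F$ pointwise if and only if $d_W(F_n,F)\to 0$.
\end{cor}

\begin{proof}
For any $G$ satisfying $(\mathcal{H}_0)$, any $t>0$ and any $\bfx\geq\bfzero$,
\[
\norm{(t,\bfx)}_G=t\,\varphi_G(\bfx/t) \quad\mbox{and}\quad 0\leq\norm{(t,\bfx)}_G-\norm{(0,\bfx)}_G\leq t.
\]
As $F$-norms ignore signs, $\varphi_{F_n}\to\varphi_F$ is therefore equivalent to $\norm{\cdot}_{F_n}\to\norm{\cdot}_F$, and Theorem~\ref{theo:conv} applies.
\end{proof}

Because the coupling is explicit, it also gives a converse to \eqref{eq:lip} for bounded rvs. We make no claim that the exponent below is optimal.

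\begin{cor}
Let $F$ and $G$ be the dfs of two distributions on $[0,1]^d$, and let $\delta$ be the supremum of $\bigl|\norm{\bfx}_F-\norm{\bfx}_G\bigr|$ over $\bfx\in[0,1]^{d+1}$. Then
\[
\delta\leq d_W(F,G)\leq d\,(4+3\cdot 4^d)\,\delta^{1/(d+3)}.
\]
\end{cor}

\begin{proof}
Inequalities \eqref{eq:lip} and \eqref{eq:key} were derived without using convergence, so they hold with $G$ in place of $F_n$. The first one is the lower bound. For the upper bound, note that $\delta\leq 1$, and that by Theorem~\ref{theo:char} we may assume $\delta>0$. Take $h:=\delta^{1/(d+3)}$, $a:=h$ and $b:=h+h^2\leq 2$, and let $p$ and $q$ be the mass functions obtained by rounding $F$ and $G$. By \eqref{eq:round} and $m(F)\leq d$,
\[
m(F)-a\sum_{\bfk}\norm{\bfk}_1\,p(\bfk)\leq \left(1-\frac{a}{b}\right)m(F)+ad\leq 2dh,
\]
and the same holds for $G$ and $q$. Since $2\min(p,q)=p+q-|p-q|$, inequality \eqref{eq:key} yields
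\[
d_W(F,G)\leq 4dh+\sum_{\bfk}h\norm{\bfk}_1\,|p(\bfk)-q(\bfk)|.
\]
Only points with $h\bfk\leq\bfone$ contribute. There are at most $(2/h)^d$ of them, and each has $h\norm{\bfk}_1\leq d$. By Lemma~\ref{lem:id} and homogeneity, the dfs of $p$ and $q$ differ by at most $3\delta/h^2$, so that $|p(\bfk)-q(\bfk)|\leq 3\cdot 2^d\delta/h^2$ by inclusion-exclusion. The sum is thus at most $3d\,4^d\,\delta/h^{d+2}=3d\,4^d\,h$.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Dereich et~al.(2013)]{derschsch2013}
Dereich, S., Scheutzow, M. and Schottstedt, R. (2013). Constructive quantization: approximation by empirical measures. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 49}, 1183--1203.

\bibitem[Falk(2015)]{falk2015}
Falk, M. (2015). On idempotent $D$-norms. {\it J. Multivariate Anal.} {\bf 139}, 283--294. arXiv:1303.1284.

\bibitem[Falk(2019)]{falk2019}
Falk, M. (2019). {\it Multivariate Extreme Value Theory and D-Norms}. Springer.

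\bibitem[Falk and Stupfler(2017)]{falkst2017}
Falk, M. and Stupfler, G. (2017). An offspring of multivariate extreme value theory: the max-characteristic function. {\it J. Multivariate Anal.} {\bf 154}, 85--95. Numbering follows arXiv:1603.02575.

\bibitem[Falk and Stupfler(2018)]{falkst2018}
Falk, M. and Stupfler, G. (2018). On a class of norms generated by nonnegative integrable distributions. arXiv:1808.08200, whose numbering we follow. Published in {\it Dependence Modeling} {\bf 7} (2019).

\bibitem[Indyk and Thaper(2003)]{indtha2003}
Indyk, P. and Thaper, N. (2003). Fast image retrieval via embeddings. In {\it Third International Workshop on Statistical and Computational Theories of Vision}.

\bibitem[Lindvall(1992)]{lin1992}
Lindvall, T. (1992). {\it Lectures on the Coupling Method}. Wiley.

\bibitem[Molchanov(2008)]{mol2008}
Molchanov, I. (2008). Convex geometry of max-stable distributions. {\it Extremes} {\bf 11}, 235--259.

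\bibitem[Scheff\'e(1947)]{sch1947}
Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. {\it Ann. Math. Statist.} {\bf 18}, 434--438.

\bibitem[Villani(2009)]{villani2009}
Villani, C. (2009). {\it Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
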